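\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Po}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\K}{\mathcal K}
\newcommand{\Bes}{\mathcal B_{s,p,\infty}(R)}
\DeclareMathOperator{\tr}{tr}

\title{Minimax goodness-of-fit testing under non-interactive local differential
privacy: the phase diagram over Besov balls and $\LL_r$-distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether $n$ observations have a given density $f_0$ when each of them is
seen only through a non-interactive $\alpha$-locally private channel,
$\alpha\le1$. Lam-Weil, Laurent and Loubes found the minimax separation rate for
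the Besov ball $\mathcal B_{s,2,\infty}$ and the $\LL_2$-distance. We determine
it for $\mathcal B_{s,p,\infty}$ and $\LL_r$, for all $1<p<\infty$, $s>1/p$ and
$1\le r\le\infty$. Our bounds match up to constants, logarithms included, except
at two values of $r$ at most, where we obtain the exponent. There are four zones.
For $p<2$, adding Laplace noise to a histogram can lose a power of $n$, whatever
the resolution and the test. The optimal channel first compresses the data with a
fixed sensing matrix, and the resulting rate is governed by the Gaussian width of
the class. The lower bound hides sparse perturbations from an arbitrary channel by
a fixed point argument. The results follow from a formula for multinomial
distributions which is sharp for every dimension and sample size. They also show
that testing has a better exponent than estimation, and that interaction improves
this exponent, exactly when $r<p(s+1)$.

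\medskip\noindent\textbf{Keywords:} local differential privacy; non-interactive
privacy; minimax separation rates; Besov balls; compressed sensing.
\end{abstract}

\section{Introduction}

Under local differential privacy, each individual randomizes a record before
releasing it. The statistician therefore chooses two things: the randomization,
called the channel, and the procedure applied to the released data. In the
non-interactive model the channel is fixed before any data are collected. A
goodness-of-fit test must then detect every departure from the null hypothesis,
including those that its channel transmits worst.

Without privacy, the difficulty of this problem is well understood. If $f-f_0$ has
smoothness $s$ in $\LL_2$, it can be detected as soon as its $\LL_2$-norm is of
order $n^{-2s/(4s+1)}$ \cite{ingster}. Other rates appear when smoothness is
measured in $\LL_p$ and separation in $\LL_r$, because the least favourable
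alternatives may then be concentrated on a few bumps. For instance, for $r=2$ and
$p<2$, Lepski and Spokoiny \cite{LS} show that $s$ has to be replaced by
$s-1/(2p)+1/4$. The phase diagram in $(s,p,r)$ for the Gaussian model is described
in \cite{IS}. For locally private density \emph{estimation}, the corresponding
diagram is due to Butucea, Dubois, Kroll and Saumard \cite{BDKS}. In that problem,
Laplace noise on wavelet coefficients gives the optimal exponents.

Lam-Weil, Laurent and Loubes \cite{LLL} initiated the study of locally private
density testing. For $p=r=2$ they obtain the rate $(n\alpha^2)^{-2s/(4s+3)}$, with
a noisy histogram and a quadratic statistic, and they raise the question of larger
Besov classes. Later works treat the quadratic functional \cite{BRS}, H\"older
densities in $\LL_1$ \cite{DBB}, two-sample problems \cite{MKK,KBY}, federated
testing with $p\ge2$ and $r=2$ \cite{CCV}, and confidence sets \cite{KR}. Discrete
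distributions are studied in \cite{ACT,ACFST,BB}. In these works the
non-interactive lower bounds come from perturbations spread over a whole block of
coordinates. To our knowledge, no sharp result is available when the hardest
alternatives are localized.

A natural guess is that noise on the coefficients remains optimal, as it is for
estimation. We show that this guess is wrong, and we find the correct rates. Our
contributions are the following.
\begin{itemize}
\item We give the non-interactive minimax separation rate over Besov balls in
$\LL_r$ (Theorem~\ref{th:cont}), and over $\ell_p$-balls of multinomial
distributions in $\ell_r$ (Theorem~\ref{th:disc}).
\item We construct an optimal channel by compression, without shared randomness.
For all $p<2\le r<p(s+1)$, it beats the channel of \cite{LLL} by a power of
$n\alpha^2$ (Proposition~\ref{pr:hist}).
\item We prove a lower bound for sparse alternatives which holds for every
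non-interactive channel and has the exact logarithmic factor
(Theorem~\ref{th:lower}).
\item We give one test which is optimal for all $(s,p,r,R)$ at once, up to a
logarithmic factor (Theorem~\ref{th:adapt}).
\end{itemize}

Several ingredients have earlier sources. Bounding the trace of the information
operator of a channel, and adapting the prior to its eigenvectors, is the method
of \cite{LLL} and \cite{ACT}. Sparse priors and exceedance counts are classical
\cite{baraud,DJ,IS}. The fact that a few sign measurements control the Euclidean
norm on a convex body goes back to Kashin \cite{kashin}, and we use it in the form
given in \cite{LMPV}. Sketches have been used for private estimation in
\cite{BS,AKLS} and, with shared randomness, for testing in \cite{ACFST}. The main
new step is Lemma~\ref{lem:mask}. It combines a variational inequality of
Hartman--Stampacchia type \cite{HS} with the Chebyshev polynomial familiar from
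optimal iterative methods for linear equations \cite{nemirovsky}.

Section~\ref{sec:setting} describes the model and states the rates.
Section~\ref{sec:lower} presents the lower bound, Section~\ref{sec:upper} the
channel and the test, and Section~\ref{sec:adapt} their adaptive version.
Section~\ref{sec:discussion} discusses interaction and the remaining cases. The
proofs are in the Appendix. The letters $c,C$ denote positive constants that may
change from line to line. They never depend on $n$, $\alpha$ or the dimension.

\section{Setting}\label{sec:setting}

\subsection{Local differential privacy}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$ on a space $\mathcal X$. We observe
independent variables $Z_i\sim Q_i(\cdot\mid X_i)$, where the Markov kernels $Q_i$
satisfy
\begin{equation}\label{eq:ldp}
Q_i(A\mid x)\le e^{\alpha}Q_i(A\mid x')\qquad\text{for all }A,x,x'.
\end{equation}
The kernels may differ from each other and may have arbitrary output spaces. They
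are fixed in advance, and the individuals share no randomness. We call
$Q=(Q_1,\dots,Q_n)$ a channel. Throughout,
\[
0<\alpha\le1,\qquad N=n\alpha^2,\qquad \sigma=N^{-1/2},\qquad
1<p<\infty,\qquad 1\le r\le\infty .
\]

\subsection{Separation rates}

Fix a null distribution $P_0$ and $\gamma,\beta\in(0,1)$ with $\gamma+\beta<1$.
Consider a channel and a test of level $\gamma$ based on $Z_1,\dots,Z_n$. Their
separation rate over a class $\mathcal C$ is the infimum of the $\rho>0$ such that
the second kind error is at most $\beta$ at every $P\in\mathcal C$ with
$\|P-P_0\|_r>\rho$. The infimum of this quantity over all channels and all tests
of level $\gamma$ is denoted by $\rho_n^*(\mathcal C,r)$. We study two classes.

\begin{enumerate}
\item In the discrete case, $\mathcal X=\{1,\dots,d\}$, the distance is the
$\ell_r$-distance between probability vectors, and
$\mathcal D_p(R)=\{P:\|P-P_0\|_p\le R\}$.

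\item In the continuous case, $\mathcal X=[0,1]$, $P_0$ has density $f_0$, and the
distance is the $\LL_r$-distance between densities. Let
$\{1\}\cup\{\psi_{jk}:j\ge0,\ 1\le k\le2^j\}$ be the periodized orthonormal basis
generated by a bounded, compactly supported wavelet, such as that of Haar or
Daubechies. There is a constant $C_\psi\ge1$ such that, with $L=2^j$,
\[
\sup_x\sum_k|\psi_{jk}(x)|\le C_\psi\sqrt L,\qquad
\|\psi_{jk}\|_1\le C_\psi/\sqrt L .
\]
Moreover the $\psi_{jk}$, $k\le L$, are supported on arcs of $\R/\mathbb Z$ which
cover each point at most $C_\psi$ times. H\"older's inequality and duality give,
for $v\in\R^L$,
\begin{equation}\label{eq:norms}
C_\psi^{-1}L^{1/2-1/r}\|v\|_r\le\Big\|\sum_kv_k\psi_{jk}\Big\|_r
\le C_\psi L^{1/2-1/r}\|v\|_r .
\end{equation}
The class $\Bes$ consists of the densities $f$ such that $g=f-f_0$ is in $\LL_2$
and
\[
\Big(\sum_k|\langle g,\psi_{jk}\rangle|^p\Big)^{1/p}\le R\,2^{-j(s+1/2-1/p)}
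\qquad\text{for all }j\ge0 .
\]
For a sufficiently regular wavelet, this is the usual periodic Besov condition. As
in \cite{LLL}, no regularity is required of $f_0$.
\end{enumerate}

\subsection{A common finite-dimensional problem}

Both cases reduce to testing the mean of a vector. Let $b:\mathcal X\to\R^L$
satisfy $\|b(x)\|_1\le1$ for all $x$, and put
\begin{equation}\label{eq:a}
a=\int b\,d(P-P_0).
\end{equation}
For multinomials, $L=d$ and $b(x)$ is the canonical basis vector $\mathbf e_x$.
For densities we use, at level $j$, the map
$b=(\psi_{jk})_{k\le L}/(C_\psi\sqrt L)$.

The rates are expressed through the following quantities:
\begin{gather}
h_k=\log\Big(e+\frac{\sqrt L}{k}\Big),\qquad
t=\sigma L^{1/4}\wedge\big(\sigma^2RL^{1-1/p}\big)^{1/3},\nonumber\\
u_k=Rk^{-1/p}\wedge tk^{-1/2}\wedge\sigma\sqrt{h_k},\qquad
\Gamma(L,R,\sigma)=\max_{1\le k\le L}k^{1/r}u_k .\label{eq:Gamma}
\end{gather}
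One should read $u_k$ as the largest height at which $k$ spikes can be hidden from
every channel. The function $\Gamma$ is nondecreasing in $R$ and in $\sigma$, and
it is homogeneous of degree one in $(R,\sigma)$.

\subsection{Overview of the results}

\paragraph{Continuous case.}
For $s>1/p$, define
\[
r_0=\frac{p(4s+3)}{2ps+3},\qquad r_1=\frac{p(4s+3)}{(3p-2)s+3},\qquad
r_2=1+\frac{2s}3,
\]
\[
\kappa(p,\omega)=\frac{s-\omega(1/p-1/r)}{2s+2-2\omega/p},\qquad
\zeta=\frac{(3p-2)s+3-p(4s+3)/r}{2\{(3p-2)s+3p-3\}} .
\]
The four zones and their rates $\varphi_N$ are as follows.

\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l|l}
zone & $p\ge2$ & $p<2$ & $\varphi_N$\\\hline
dense & $r<r_0$, or $p=r=2$ & $r\le2$ and $r<r_1$ & $N^{-2s/(4s+3)}$\\
intermediate & $r_0<r<p(s+1)$ & $2<r<r_2$ & $N^{-\kappa(p\vee2,\,1/2)}$\\
compressed & none & $r_1<r\le2$, or &
 $N^{-\kappa(p,\,p/(3p-2))}(\log N)^{\zeta}$\\[-5pt]
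 & & $2\vee r_2<r<p(s+1)$ & \\
sparse & $r>p(s+1)$ & $r>p(s+1)$ & $(N/\log N)^{-\kappa(p,1)}$
\end{tabular}
\end{center}

For given $(s,p)$, the table omits at most two values of $r$. Let $\kappa^*$ be
the smallest of $2s/(4s+3)$, $\kappa(p\vee2,1/2)$, $\kappa(p,1)$ and, when $p<2$,
$\kappa(p,p/(3p-2))$.

\begin{theorem}\label{th:cont}
Let $s>1/p$, $R>0$ and $f_0\ge c_0>0$. In each of the four zones, for $N\ge N_0$,
\[
c\,\varphi_N\le\rho_n^*(\Bes,r)\le C\,\varphi_N .
\]
The constants $c,C,N_0$ depend only on $s,p,r,R,\gamma,\beta,c_0,C_\psi$. The
upper bound holds for every density $f_0$. For all $1\le r\le\infty$, including
the omitted values, $\rho_n^*(\Bes,r)=N^{-\kappa^*+o(1)}$ as $N\to\infty$.
\end{theorem}

\paragraph{Comments.}
\begin{enumerate}
\item Take $r=2$. The rate $N^{-2s/(4s+3)}$ of \cite{LLL} holds for \emph{every}
$p>1$ as soon as $s>3/2$. Spatial inhomogeneity then costs nothing, whereas it
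always costs a power of $n$ without privacy \cite{LS}. For $s<3/2$ and $p<2$ we
are in the compressed zone. For example, $s=1$ and $p=3/2$ give
$N^{-9/32}(\log N)^{1/32}$.
\item The derivative of $\kappa(p,\omega)$ in $\omega$ has the sign of $p(s+1)-r$.
The exponent for private estimation is $\kappa(p,0)=s/(2s+2)$ if $r<p(s+1)$, and
$\kappa(p,1)$ otherwise \cite{BDKS}. Hence testing has a better exponent than
estimation exactly when $r<p(s+1)$.
\item The lower bound uses a single resolution level. The theorem therefore holds
for any value of the third Besov index.
\end{enumerate}

\paragraph{Discrete case.}

\begin{theorem}\label{th:disc}
Let $n\ge1$, $d\ge2$ and $0<R\le\min_xP_0(x)$. Then
\[
c\,\Gamma(d,R,\sigma)\le\rho_n^*(\mathcal D_p(R),r)\le C\,\Gamma(d,R,\sigma),
\]
where $c,C$ depend only on $p,r,\gamma,\beta$. The upper bound holds for every
$P_0$ and every $R>0$.
\end{theorem}

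\paragraph{Comments.}
\begin{enumerate}
\item No value of $r$ is omitted here. The condition on $R$ ensures that the
perturbations of $P_0$ are nonnegative.
\item The term $(\sigma^2RL^{1-1/p})^{1/3}$ in \eqref{eq:Gamma} is the gain from
choosing the channel, and $RL^{1-1/p}$ is the order of the Gaussian width of the
class. This term plays no role for $p\ge2$. The other terms are those of signal
detection in white noise of level $\sigma$.
\end{enumerate}

\section{Lower bound}\label{sec:lower}

Let $\phi_1,\dots,\phi_L$ be signed measures on $\mathcal X$ with
$\phi_k(\mathcal X)=0$ and $|\phi_k|(\mathcal X)\le1$. For $a\in\R^L$, write
$P_a=P_0+\sum_ka_k\phi_k$. Both lower bounds follow from one statement.

\begin{theorem}\label{th:lower}
Assume that $P_a$ is a probability measure whenever $\|a\|_p\le R$. For every
channel and every test of level $\gamma$, there is a vector $a$ with
\[
\|a\|_p\le R,\qquad \|a\|_r\ge c(p,\gamma,\beta)\,\Gamma(L,R,\sigma),
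\]
such that the second kind error at $P_a$ exceeds $\beta$.
\end{theorem}

\paragraph{Sketch of proof.}
The channel enters the second moment of the likelihood ratio through an
information matrix, whose trace is at most $2NL$. We start from $k$ spikes of
height $u$, with random positions and signs. The channel can reveal them in two
ways, and we add a correction for each.

First, the matrix may have large eigenvalues. We subtract the projection of the
spikes on the leading eigenvectors. For $p<2$ this spread-out correction is
expensive in $\ell_p$, and its cost produces the cube root in \eqref{eq:Gamma}.

Second, the matrix may have many large entries, as happens when the channel hashes
several coordinates into one bucket. This matters because the second moment is
exponential in $\lambda\asymp Nu^2$, and we need to reach $\lambda\asymp\log L$.
We cancel such clusters by applying a polynomial of an averaging matrix. Cancelling
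some clusters can create others, so the averaging matrix is chosen as a fixed
point. A polynomial of degree $\ell$ leaves few normalized entries larger than
$1/\ell$, and its coefficients are exponential in $\ell$. This is exactly enough
to take $\ell\asymp\lambda\asymp\log L$.

\medskip
The same calculation, without corrections, gives the limit of the channel of
\cite{LLL}. Up to scaling, that channel is
\begin{equation}\label{eq:hist}
Z_i=\Big(\mathbf 1_{I_h}(X_i)+\frac2\alpha W_{ih}\Big)_{1\le h\le H},
\end{equation}
where the intervals $I_h$ partition $[0,1]$ and the $W_{ih}$ are independent with
density $e^{-|x|}/2$.

\begin{proposition}\label{pr:hist}
Under the assumptions of Theorem~\ref{th:cont}, for $N\ge N_0$ and for any
partition, every test based on \eqref{eq:hist} has separation rate at least
$cN^{-\kappa(p,1/2)}$ over $\Bes$. If $p<2\le r<p(s+1)$, then
$\kappa(p,1/2)<\kappa^*$.
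\end{proposition}

\section{Definition of the tests and privacy mechanisms}\label{sec:upper}

We use two mechanisms on disjoint groups of individuals. In this section $a$ is the
vector \eqref{eq:a}, and $a_1^*\ge\dots\ge a_L^*$ are the ordered absolute values
of its coordinates.

\subsection{A compressed mechanism and a quadratic test}

Fix a matrix $\Phi\in\{-1,1\}^{m\times L}$, and let $\tau=\tanh(\alpha/2)$.
Individual $i$ draws $J_i$ uniformly in $\{1,\dots,m\}$ and releases
$(J_i,\varepsilon_i)$, where $\varepsilon_i\in\{-1,1\}$ has conditional mean
$\tau\,(\Phi b(X_i))_{J_i}$. Since $\|\Phi b(x)\|_\infty\le1$ and
$(1+\tau)/(1-\tau)=e^\alpha$, condition \eqref{eq:ldp} holds. Set
\[
V_i=\frac{\sqrt m}{\tau}\,\varepsilon_i\mathbf e_{J_i}
-\frac1{\sqrt m}\,\Phi\int b\,dP_0,\qquad
\widehat T=\frac1{n(n-1)}\sum_{i\ne l}\langle V_i,V_l\rangle .
\]
The test rejects when $\widehat T>60\sqrt m\,\sigma^2$. The matrix $\Phi$ is
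deterministic, and the alternative may depend on it.

\begin{lemma}\label{lem:sketch}
Let $n\ge2$. Let $\Theta\subset\R^L$ be convex and symmetric, with
$\E\sup_{v\in\Theta}\langle \mathbf g,v\rangle\le w$ for a standard Gaussian
vector $\mathbf g$. One can choose $m$ and $\Phi$ so that the test has level
$1/10$, and has power at least $9/10$ whenever
\[
a\in\Theta\quad\text{and}\quad
\|a\|_2>C\big[\sigma L^{1/4}\wedge(\sigma^2w)^{1/3}\big].
\]
The constant $C$ is absolute.
\end{lemma}

The cube root balances the resolution $w/\sqrt m$ of the matrix against the
detection radius $\sigma m^{1/4}$ in dimension $m$.

\subsection{A Laplace mechanism and a thresholding test}

Individual $i$ releases $Z_i=b(X_i)+(2/\alpha)W_i$, where $W_i$ has independent
coordinates with density $e^{-|x|}/2$. Condition \eqref{eq:ldp} holds because
$\|b(x)-b(x')\|_1\le2$. Write
\[
Y=\frac1\sigma\Big(\frac1n\sum_iZ_i-\int b\,dP_0\Big)=\mu+\xi,\qquad
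\xi=\frac2{\sqrt n}\sum_iW_i .
\]
By Bernstein's inequality, there is an absolute constant $C_1$ such that, for
$k\le\sqrt L$,
\begin{equation}\label{eq:theta}
\theta_k=C_1\big(\sqrt{h_k}+h_k/\sqrt n\big)\quad\text{satisfies}\quad
\Po(|\xi_1|>\theta_k)\le\frac{k^4}{100L^2}.
\end{equation}
Let $\chi$ be a nondecreasing $C^2$ function which equals $0$ on $(-\infty,0]$ and
$1$ on $[1,\infty)$, with $|\chi''|\le6$. Put
\[
H_k(x)=\E\,\chi(|x+\xi_1|-\theta_k),\qquad
\widehat S_k=\sum_{j=1}^L\big\{\chi(|Y_j|-\theta_k)-H_k(0)\big\}.
\]
The test rejects if $\|Y\|_\infty>\theta_1+10$, or if $\widehat S_k>600k$ for some
$k\in\{1,2,4,\dots\}$ with $k\le\sqrt L$.

\begin{lemma}\label{lem:thresh}
This test has level $1/10$. It has power at least $9/10$ whenever
$a_k^*>C\sigma\sqrt{h_k}$ for some integer $k\le\sqrt L$. The constant $C$ is
absolute.
\end{lemma}

\subsection{Upper bound in the discrete case}

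The vectors which escape both tests are small in $\ell_r$.

\begin{lemma}\label{lem:norm}
Let $A\ge1$. If $\|a\|_p\le AR$, $\|a\|_2\le At$ and
$a_k^*\le A\sigma\sqrt{h_k}$ for all $k\le\sqrt L$, then
$\|a\|_r\le C(p,r)\,A\,\Gamma(L,R,\sigma)$.
\end{lemma}

\begin{theorem}\label{th:upper}
Let $\nu>0$ and $0<\epsilon\le1/2$. There are a channel and a test which use at
most $C\nu\log(1/\epsilon)$ individuals, with level $\epsilon$, and with power at
least $1-\epsilon$ whenever
\[
\|a\|_p\le R\quad\text{and}\quad
\|a\|_r>C(p,r)\,\Gamma\big(L,R,(\nu\alpha^2)^{-1/2}\big).
\]
\end{theorem}

Taking $\epsilon=\gamma\wedge\beta$ and $\nu=c(\gamma,\beta)n$ gives the upper
bound of Theorem~\ref{th:disc}.

\subsection{Upper bound over Besov balls}\label{sec:besovtest}

For $L=2^j$, define
\begin{equation}\label{eq:profile}
\rho(L)=L^{1-1/r}\,\Gamma\big(L,L^{-s-1+1/p},\sigma\big).
\end{equation}
Fix a level $j_*$. At each level $j$ we run the test of Theorem~\ref{th:upper} on
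a separate group of individuals, with radius $RL^{-s-1+1/p}$ and
\[
\nu_j=\frac{cn}{(1+|j-j_*|)^3},\qquad
\epsilon_j=\frac{\gamma\wedge\beta}3\,2^{-|j-j_*|}.
\]
We reject if one of these tests rejects. For $c$ small, at most $n$ individuals are
used in total, and the level is at most $\gamma$.

Let $f\in\Bes$, and let $a^{(j)}$ be the vector \eqref{eq:a} at level $j$. Then
$\|a^{(j)}\|_p\le RL^{-s-1+1/p}$, and \eqref{eq:norms} gives
\begin{equation}\label{eq:sum}
\|f-f_0\|_r\le C_\psi^2\sum_{j\ge0}2^{j(1-1/r)}\|a^{(j)}\|_r .
\end{equation}
By monotonicity and homogeneity of $\Gamma$, we conclude that
\begin{equation}\label{eq:upperprofile}
\rho_n^*(\Bes,r)\le C\sum_{j\ge0}(1+|j-j_*|)^{3/2}\rho(2^j).
\end{equation}
The upper bound of Theorem~\ref{th:cont} now follows from the next lemma.

\begin{lemma}\label{lem:opt}
In each zone there is $\epsilon_0>0$ such that, for $N\ge N_0$ and a suitable
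$j_*$,
\[
\rho(2^j)\le C\varphi_N\,2^{-\epsilon_0|j-j_*|}\qquad\text{for all }j\ge0 .
\]
Moreover, for every $r$ and $N\ge N_0$, $\sup_j\rho(2^j)$ is at least a constant
times each of the four rates in the table, the compressed rate being included only
when $p<2$.
\end{lemma}

\section{Adaptive tests}\label{sec:adapt}

The preceding channel depends on the class through $j_*$ and through the matrices
$\Phi$. To remove this dependence, consider all levels with $2^j\le N$. At each of
them, use the test of Lemma~\ref{lem:thresh}, and the tests of
Lemma~\ref{lem:sketch} for the $\ell_1$-balls of radii $2^{1-i}$,
$0\le i\le\lceil\log_2N\rceil+1$. Run each of these $O(\log^2N)$ tests on
$\lceil C\log N\rceil$ separate groups of $\lfloor cn/\log^3N\rfloor$ individuals,
and take a majority vote. Reject if one of the majorities rejects. Here $c$ and
$C$ depend only on $\gamma$ and $\beta$.

\begin{theorem}\label{th:adapt}
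This procedure does not depend on $(s,p,r,R)$. Under the assumptions of
Theorem~\ref{th:cont}, for every $1\le r\le\infty$ and $N\ge N_0$, it has level
$\gamma$ and its separation rate over $\Bes$ is at most
$C(\log N)^3\rho_n^*(\Bes,r)$.
\end{theorem}

We do not claim that this power of $\log N$ is optimal.

\section{Discussion}\label{sec:discussion}

A non-interactive channel has a fixed amount of information to distribute among
the coordinates. If it concentrates this information on few directions, the test
has fewer degrees of freedom, but the alternative can try to cancel its own image.
For $p\ge2$ the cancellation is free, which explains why the choice of channel is
so simple in \cite{LLL}. For $p<2$ it uses up the smoothness budget, and
compression pays.

The phase diagram also tells us when interaction is useful. A sequentially
interactive channel lets $Q_i$ depend on $Z_1,\dots,Z_{i-1}$. It is known to help
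in $\ell_1$, $\ell_2$, $\LL_1$ and $\LL_2$ \cite{BB,BRS,DBB}.

\begin{proposition}\label{pr:inter}
Under the assumptions of Theorem~\ref{th:cont}, the minimax separation rate over
sequentially interactive channels is at least $cN^{-\kappa(p,1)}$ and at most
$N^{-\min\{s/(2s+1),\,\kappa(p,1)\}+o(1)}$. Consequently, interaction improves on
the exponent $\kappa^*$ if and only if $r<p(s+1)$.
\end{proposition}

Some cases remain open. We have not determined the logarithmic factors at the
omitted values of $r$. We have not treated $p\in\{1,\infty\}$ or large $\alpha$.
For $s\le1/p$, the positivity of the density restricts the corrections used in the
lower bound, and further zones may appear.

\appendix
\section{Proof of the results}

\subsection{Lower bound: proof of Theorem~\ref{th:lower}}

\subsubsection{Preliminary results}

Fix a channel and let $\mu_i=Q_iP_0$. By \eqref{eq:ldp},
$e^{-\alpha}\mu_i\le Q_iU\le e^\alpha\mu_i$ for every probability measure $U$.
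Each $\phi_k$ is a difference of two probability measures, multiplied by a factor
at most $1/2$. Hence $g_{ik}=d(Q_i\phi_k)/d\mu_i$ satisfies
$|g_{ik}|\le\sinh\alpha$ and $\int g_{ik}\,d\mu_i=0$. Define the positive
semidefinite matrices
\[
\K_i=\Big(\int g_{ik}g_{il}\,d\mu_i\Big)_{k,l\le L},\qquad \K=\sum_{i=1}^n\K_i .
\]
Since $\sinh^2\alpha\le2\alpha^2$, we have $\tr\K\le2NL$. Suppose that $P_a$ and
$P_{a'}$ are probability measures, and let $\Lambda_a,\Lambda_{a'}$ be the
corresponding likelihood ratios of $(Z_1,\dots,Z_n)$ with respect to the null.
Then
\begin{equation}\label{eq:cross}
\E_0[\Lambda_a\Lambda_{a'}]=\prod_{i=1}^n(1+a^\top\K_ia')\le\exp(a^\top\K a'),
\end{equation}
because each factor is nonnegative.

Fix $\delta\in(0,1/100]$ such that
$e^\delta(1-9\delta)^{-2}<1+4(1-\gamma-\beta)^2$.

\begin{lemma}\label{lem:second}
Let $S$ be a finite set, $\pi\in(0,1]$ and $\bar k=\pi|S|\ge1$. Let
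$(\eta_i)_{i\in S}$ be independent, equal to $1$ or $-1$ with probability $\pi/2$
each, and to $0$ otherwise. Let $\eta\mapsto a(\eta)\in\R^L$ satisfy
$a(\eta)^\top\K a(\eta')=\lambda\eta^\top G\eta'$ for a symmetric matrix $G$.
Assume that
\begin{equation}\label{eq:rowcond}
\bar k\pi\varrho\le3\delta^2,\qquad\text{where}\quad
\varrho=\max_i\sum_j\{\cosh(\lambda G_{ij})-1\}.
\end{equation}
Let $\mathcal A$ be a set of vectors $a$ for which $P_a$ is a probability measure,
and assume that $\Po(a(\eta)\in\mathcal A)\ge1-3\delta$. Then every test of level
$\gamma$ has second kind error greater than $\beta$ at some $P_a$ with
$a\in\mathcal A$.
\end{lemma}

\begin{proof}
Put $V(\eta)=\pi\sum_i\{\cosh(\lambda(G\eta)_i)-1\}$. By symmetry and
independence,
\[
\E\cosh(\lambda(G\eta)_i)=\prod_j\big[1+\pi\{\cosh(\lambda G_{ij})-1\}\big]
\le e^{\pi\varrho}.
\]
As $\pi\varrho\le1$, this gives $\E V\le2\bar k\pi\varrho\le6\delta^2$. The event
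$\Omega=\{a(\eta)\in\mathcal A,\ V(\eta)\le\delta\}$ therefore has probability at
least $1-9\delta$. For fixed $\eta'\in\Omega$,
\[
\E_\eta\exp(\lambda\eta^\top G\eta')
=\prod_i\big[1+\pi\{\cosh(\lambda(G\eta')_i)-1\}\big]\le e^{V(\eta')}\le e^\delta .
\]
Take as prior the law of $a(\eta)$ given $\Omega$. By \eqref{eq:cross}, the
likelihood ratio $\Lambda$ of the mixture satisfies
$\E_0\Lambda^2\le e^\delta(1-9\delta)^{-2}$. The total variation distance between
the mixture and the null is at most
$\frac12(\E_0\Lambda^2-1)^{1/2}<1-\gamma-\beta$. So the average second kind error
exceeds $\beta$.
\end{proof}

\subsubsection{Construction of the corrections}

We identify $\R^S$ with the vectors of $\R^L$ supported on $S$.

\begin{lemma}\label{lem:mask}
Let $K$ be a positive semidefinite $L\times L$ matrix with $\tr K\le L/4$. Let
$\ell\ge0$ and $D\ge1$ be integers, and let $m>0$. There exist a set
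$S\subset\{1,\dots,L\}$ with $|S|\ge L/2$, a symmetric matrix $B$ with
$\|B\|_{\rm op}\le1$, and an orthogonal projection $\Pi$ of $\R^S$ of rank at most
$m$, with the following properties.
\begin{enumerate}
\item[(i)] If $\ell=0$, then $B=I$. In general, for $q\ge1$, every column of $I-B$
has $\ell_q$-norm at most $6^\ell D^{1/q-1}$.
\item[(ii)] Let $A=B(I-\Pi):\R^S\to\R^L$ and $G=A^\top KA$. For every $i\in S$,
\[
\max_j|G_{ij}|\le1,\qquad \sum_jG_{ij}^2\le\frac Lm,\qquad
\#\Big\{j:|G_{ij}|>\frac1{2\ell+1}\Big\}\le D-1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial.} With $T_i$ the Chebyshev polynomials, let
\[
F(x)=\frac1{2\ell+1}\Big(1+2\sum_{i=1}^\ell T_i(1-2x)\Big),\qquad\text{so that}\quad
F(\sin^2y)=\frac{\sin((2\ell+1)y)}{(2\ell+1)\sin y}.
\]
Then $F(0)=1$. On $[0,1]$ we have $|F|\le1$ and $xF(x)^2\le(2\ell+1)^{-2}$. The
roots of $T_i(1-2x)$ are positive, so its coefficients alternate in sign, and
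their absolute values sum to $T_i(3)\le6^i$. Hence the absolute values of the
coefficients of $F$ sum to at most $6^\ell$.

\emph{Step 2: a fixed point.} Let $\mathcal M$ be the set of positive semidefinite
$L\times L$ matrices $M$ such that
\[
\max_{i,j}|M_{ij}|\le1/D,\qquad \max_i\sum_j|M_{ij}|\le1 .
\]
This set is nonempty, convex and compact, and its elements have their spectrum in
$[0,1]$. Let $\mathrm{proj}$ be the projection on $\mathcal M$ for the Frobenius
norm. By Brouwer's theorem, the continuous map
$M\mapsto\mathrm{proj}\big(M+F(M)KF(M)\big)$ has a fixed point $M\in\mathcal M$.
Put $B=F(M)$ and $\widetilde K=BKB$. The characterization of a projection gives
$\tr(\widetilde K(M'-M))\le0$ for all $M'\in\mathcal M$. Therefore
\begin{equation}\label{eq:VI}
\tr(\widetilde KM')\le\tr\big(KMF(M)^2\big)\le\frac L{4(2\ell+1)^2}
\qquad\text{for all }M'\in\mathcal M .
\end{equation}
Also $\|B\|_{\rm op}\le1$, so $\tr\widetilde K\le L/4$.

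For $i\ge1$, each column of $M^i$ has $\ell_1$-norm at most $1$ and
$\ell_\infty$-norm at most $1/D$. Its $\ell_q$-norm is thus at most $D^{1/q-1}$.
Together with Step 1, this proves (i).

\emph{Step 3: removing clusters.} Let $\mathcal V$ be the set of vectors in
$\{-1,0,1\}^L$ with exactly $D$ nonzero coordinates. Call $v\in\mathcal V$ a
cluster if $v^\top\widetilde Kv>D^2/(2\ell+1)^2$. Take a maximal family
$v_1,\dots,v_J$ of clusters with disjoint supports. The matrix
$M'=D^{-1}\sum_jv_jv_j^\top$ belongs to $\mathcal M$, so \eqref{eq:VI} gives
$JD\le L/4$. Delete these supports. Delete also the indices $i$ with
$\widetilde K_{ii}>1$, of which there are at most $L/4$. The remaining set $S$ has
$|S|\ge L/2$. By maximality, no cluster is supported in $S$.

\emph{Step 4: removing large eigenvalues.} Let $\Pi$ be the projection on the
eigenvectors of the submatrix $\widetilde K_{SS}$ whose eigenvalues exceed $L/m$.
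Its rank is at most $m$. The matrix $G=(I-\Pi)\widetilde K_{SS}(I-\Pi)$ satisfies
$0\preceq G\preceq\widetilde K_{SS}$ and $G\preceq(L/m)I$. It follows that
$|G_{ij}|\le1$ and $\sum_jG_{ij}^2=(G^2)_{ii}\le(L/m)G_{ii}\le L/m$.

Finally, suppose that $D$ entries of row $i$ exceed $1/(2\ell+1)$ in absolute
value. Their signs define a vector $v\in\mathcal V$ supported in $S$, and
\[
\frac{D^2}{(2\ell+1)^2}<(\mathbf e_i^\top Gv)^2\le G_{ii}\,v^\top Gv
\le v^\top\widetilde Kv .
\]
So $v$ is a cluster, which contradicts Step 3.
\end{proof}

\subsubsection{Definition of the prior distribution}

Fix an integer $1\le k\le L$. Let $q=p\wedge2$ and $k_0=\lceil4/\delta\rceil$.
Since $q>1$, we can fix an integer $D_0$ with $6D_0^{1/q-1}\le\delta$. In the rest
of this proof, $c_*>0$ is a constant which is small enough in terms of $p$ and
$\delta$. Set
\[
u=c_*u_k,\qquad\lambda=8Nu^2,\qquad\ell=\lfloor\lambda\rfloor,\qquad
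D=D_0^\ell,\qquad m=(\lambda k_0k/\delta)^2 .
\]
Apply Lemma~\ref{lem:mask} to $K=\K/(8N)$. The columns of $I-B$ then have
$\ell_q$-norm, and hence $\ell_2$-norm, at most $\delta$. Let
\[
\bar k=k_0k\wedge|S|,\qquad\pi=\bar k/|S|\le2\bar k/L,\qquad a=uA\eta,
\]
with $\eta$ as in Lemma~\ref{lem:second}. Then $\bar k\ge1\vee(k/2)$ and
$a^\top\K a'=\lambda\eta^\top G\eta'$. The definition \eqref{eq:Gamma} gives
\begin{equation}\label{eq:four}
uk^{1/p}\le c_*R,\qquad \lambda k\le8c_*^2\sqrt L,\qquad
\lambda\le8c_*^2h_k,\qquad u\lambda k^{3/2}\le8c_*^3RL^{1-1/p}.
\end{equation}
By the second inequality, $m\le\delta^2L$ when $c_*$ is small.

\subsubsection{Information bound}

We have $\lambda\le2\ell+1$, and $\cosh x-1\le x^2$ for $|x|\le1$.
Lemma~\ref{lem:mask}(ii) thus gives $\varrho\le\lambda^2L/m+(D-1)e^\lambda$. With
$x=\sqrt L/k$, it follows that
\[
\bar k\pi\varrho\le2\delta^2+\frac{2k_0^2}{x^2}(D-1)e^\lambda .
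\]
If $\lambda<1$, then $D=1$ and the last term vanishes. Suppose that $\lambda\ge1$.
The third inequality in \eqref{eq:four} forces $e+x\ge\exp(1/(8c_*^2))$. For $c_*$
small, it also gives $De^\lambda\le(eD_0)^\lambda\le e+x$. The last term is then at
most $2k_0^2(e+x)/x^2$, which is at most $\delta^2$ for $c_*$ small. This proves
\eqref{eq:rowcond}.

\subsubsection{The prior is carried by the alternative}

Write
\begin{equation}\label{eq:decomp}
a/u=\eta-(I-B)\eta-B\Pi\eta .
\end{equation}

\emph{Separation.} We have $\E\|(I-B)\eta\|_2^2\le\delta^2\bar k$ and
\begin{equation}\label{eq:Pi}
\E\|B\Pi\eta\|_2^2\le\pi m\le2\bar km/L\le2\delta^2\bar k .
\end{equation}
So $\|a/u-\eta\|_2^2\le\bar k/16$, except with probability $96\delta^2\le\delta$.
Next, $\eta$ has at least $\bar k/2$ nonzero coordinates, except with probability
$\delta$. This is certain if $\pi=1$. Otherwise $\bar k\ge k_0$, and it follows
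from Chebyshev's inequality. On both events, at least $\bar k/4\ge k/8$ coordinates
of $a$ have absolute value at least $u/2$. Hence $\|a\|_r\ge uk^{1/r}/16$.

\emph{The $\ell_p$-constraint for $p\le2$.} Conditioning on the support of $\eta$,
we have, for every vector $z$,
\[
\E|\langle z,\eta\rangle|^p\le\E\Big(\sum_iz_i^2\eta_i^2\Big)^{p/2}
\le\pi\sum_{i\in S}|z_i|^p .
\]
Applied to the rows of $I-B$, this gives $\E\|(I-B)\eta\|_p^p\le\delta^p\bar k$.
We bound the last term of \eqref{eq:decomp} using
$\|\cdot\|_p\le L^{1/p-1/2}\|\cdot\|_2$ and \eqref{eq:Pi}. Together with
\eqref{eq:four}, we obtain
\[
\E\|a\|_p\le2u\bar k^{1/p}+uL^{1/p-1}\sqrt{2\bar km}
\le\big(2k_0c_*+8\sqrt2\,k_0^{3/2}\delta^{-1}c_*^3\big)R .
\]

\emph{The $\ell_p$-constraint for $p>2$.} The rows and columns of $A$ have
Euclidean norm at most $1$. Khintchine's inequality, applied given the support of
$\eta$, yields
\[
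\E\|A\eta\|_p^p\le C(p)\sum_j\E\Big(\sum_iA_{ji}^2\eta_i^2\Big)^{p/2}
\le C(p)\,\pi\sum_{i,j}A_{ji}^2\le C(p)\,\bar k .
\]
Thus $\E\|a\|_p\le C(p)k_0c_*R$.

In both cases $\E\|a\|_p\le\delta R$ for $c_*$ small. So $\|a\|_p\le R$, except
with probability $\delta$.

\subsubsection{Conclusion}

Lemma~\ref{lem:second} applies with
$\mathcal A=\{a:\|a\|_p\le R,\ \|a\|_r\ge c_*k^{1/r}u_k/16\}$. Choosing the $k$
which attains the maximum in \eqref{eq:Gamma} proves Theorem~\ref{th:lower}. \qed

\subsection{Proof of the upper bound}

\subsubsection{Proof of Lemma~\ref{lem:sketch}}

We use the matrix deviation inequality \cite{LMPV}. It states that, if $\Phi$ is an
$m\times L$ matrix of independent uniform signs and $T\subset\R^L$ is bounded, then
\[
\E\sup_{v\in T}\big|\,\|\Phi v\|_2-\sqrt m\,\|v\|_2\big|
\le C_0\,\E\sup_{v\in T}|\langle\mathbf g,v\rangle|
\]
for an absolute constant $C_0$.

First consider any $m$ and $\Phi$. The vector $V_i$ has mean
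$\Delta=\Phi a/\sqrt m$ and covariance $\Sigma\preceq\tau^{-2}I_m$. Since
$\tau\ge\alpha/3$, the statistic $\widehat T$ has mean $\|\Delta\|_2^2$ and
variance
\[
\frac4n\Delta^\top\Sigma\Delta+\frac{2\tr\Sigma^2}{n(n-1)}
\le36\sigma^2\|\Delta\|_2^2+324m\sigma^4 .
\]
By Chebyshev's inequality, the test has level $1/10$, and it has power at least
$9/10$ when $\|\Delta\|_2\ge Cm^{1/4}\sigma$.

Let $t_w=\sigma L^{1/4}\wedge(\sigma^2w)^{1/3}$. If $w\le\sigma$, then every
$a\in\Theta$ satisfies $\|a\|_2\le2w\le2t_w$, and there is nothing more to prove.
Otherwise $t_w\ge\sigma$. The set $T=\{v\in\Theta:\|v\|_2\le t_w\}$ has Gaussian
width at most $w\wedge t_w\sqrt L\le t_w^3/\sigma^2$. Take
$m=\lceil4C_0^2t_w^4/\sigma^4\rceil$, and fix a matrix $\Phi$ whose deviation on
$T$ is at most $\sqrt m\,t_w/2$. If $a\in\Theta$ and $\|a\|_2\ge t_w$, then
$t_wa/\|a\|_2\in T$, and therefore $\|\Delta\|_2\ge\|a\|_2/2$. Since
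$m^{1/4}\sigma\le Ct_w$, the lemma follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:thresh}}

We have $\E\|\mu-a/\sigma\|_2^2\le1/(n\sigma^2)\le1$. So
$\|\mu-a/\sigma\|_2\le10$ with probability at least $0.99$. We condition on values
of $X_1,\dots,X_n$ for which this holds. The coordinates of $Y$ are then
independent.

The function $H_k$ is even and $|H_k''|\le6$. The variable $\xi_1$ has a symmetric
log-concave density, so $H_k$ is smallest at $0$. Hence
$0\le H_k(x)-H_k(0)\le3x^2$. By \eqref{eq:theta}, $H_k(x)-H_k(0)\ge1/2$ when
$|x|\ge2\theta_k+1$. The statistic $\widehat S_k$ has mean
$\Delta_k=\sum_j\{H_k(\mu_j)-H_k(0)\}$. Since $0\le\chi\le1$, its variance is at
most $\sum_jH_k(\mu_j)\le k^4/L+\Delta_k$.

Under the null, $\Delta_k\le300$ and $\|\mu\|_\infty\le10$. The conditional
probability of rejection is at most
\[
L\,\Po(|\xi_1|>\theta_1)+\sum_{k\in\{1,2,4,\dots\},\ k\le\sqrt L}
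\frac{k^4/L+300}{(300k)^2}\le0.02 .
\]

Now suppose that $a_k^*>C\sigma\sqrt{h_k}$, with $C\ge2$. Since $a_k^*\le2$, we
have $h_k\le n$. Let $k'$ be the largest power of two not exceeding
$1\vee(k/2400)$. Then $h_{k'}\le10h_k$, so $\theta_{k'}\le C'\sqrt{h_k}$ for an
absolute constant $C'$. If $C$ is large, at least $k$ coordinates therefore satisfy
$|\mu_j|>2\theta_{k'}+10$.

If $k<2400$, then $k'=1$, and $\|Y\|_\infty>\theta_1+10$ with probability at least
$0.99$. If $k\ge2400$, then $\Delta_{k'}\ge k/2\ge1200k'$, and
\[
\Po(\widehat S_{k'}\le600k')\le\frac{4(k'^2+\Delta_{k'})}{\Delta_{k'}^2}\le0.01 .
\]
This proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:norm}}

By scaling, assume that $A=1$. For $k>\sqrt L$ we have
$a_k^*\le tk^{-1/2}\le\sigma$. Thus $a_k^*\le u_k$ for all $k$, which settles the
case $r=\infty$. For $r<\infty$, split $\{1,\dots,L\}$ into three sets according
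to which term attains the minimum in $u_k$. It suffices to bound
$\sum_{k\in I}(a_k^*)^r$ by $C\Gamma^r$ for each nonempty set $I$ among the three.
Let $k_-=\min I$ and $k_+=\max I$.

Suppose that $u_k=Rk^{-1/p}$ on $I$. If $r\le p$, H\"older's inequality bounds the
sum by $k_+^{1-r/p}R^r=k_+u_{k_+}^r$. If $r>p$, the sum is at most
$R^r\sum_{k\ge k_-}k^{-r/p}\le Ck_-u_{k_-}^r$. The set on which
$u_k=tk^{-1/2}$ is treated in the same way, with $(t,2)$ in place of $(R,p)$. On
the last set, use $h_k\le h_{k_+}(1+\log(k_+/k))$ to get
$\sum_{k\le k_+}\sigma^rh_k^{r/2}\le Ck_+u_{k_+}^r$. \qed

\subsubsection{Proof of Theorem~\ref{th:upper}}

In this proof, $\sigma$ stands for $(\nu\alpha^2)^{-1/2}$. Suppose first that
$\nu<2$, and let $\|a\|_p\le R$. Then
\[
\|a\|_2\le\|a\|_1\le2\wedge RL^{1-1/p}\le3(t\wedge\sigma).
\]
By Lemma~\ref{lem:norm} the alternative is empty, and we accept without using any
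individual.

Suppose now that $\nu\ge2$. The $\ell_p$-ball of radius $R$ has Gaussian width
$R\,\E\|\mathbf g\|_{p/(p-1)}\le C(p)RL^{1-1/p}$. Run each of the tests of
Lemmas~\ref{lem:sketch} and~\ref{lem:thresh} on
$\lceil C\log(1/\epsilon)\rceil$ separate groups of $\lceil\nu\rceil$ individuals.
Reject if one of the two majority votes rejects. By Hoeffding's inequality, each
vote errs with probability at most $\epsilon/2$. By Lemma~\ref{lem:norm}, every
vector $a$ in the statement satisfies the detection condition of one of the two
lemmas. \qed

\subsection{Computation of the rates}

\subsubsection{Proof of Lemma~\ref{lem:opt}}

The quantity $\rho(L)$ is the maximum of $\mathcal R=L^{1-1/r}k^{1/r}u$ over
$1\le k\le L$ and over the $u$ which satisfy
\begin{align*}
&\text{(B)}\quad u\le L^{-s-1+1/p}k^{-1/p}, &
&\text{(Q)}\quad u\le\sigma L^{1/4}k^{-1/2},\\
&\text{(W)}\quad u\le\sigma^{2/3}L^{-s/3}k^{-1/2}, &
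&\text{(T)}\quad u\le\sigma\sqrt{\log(e+\sqrt L/k)} .
\end{align*}
Rounding $L$ to a power of two, or $k$ to an integer, only affects constants.

\emph{Lower bounds.} Consider the following configurations.

\begin{center}\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|l|l|l|l}
 & $L_*$ & $k$ & $u$ & tight\\\hline
dense & $N^{2/(4s+3)}$ & $L_*$ & $L_*^{-s-1}$ & B, Q, W\\
intermediate, $p\ge2$ & $N^{1/(2s+2-1/p)}$ & $\sqrt{L_*}$ & $\sigma$ & B, Q, T\\
intermediate, $p<2$ & $N^{2/(4s+3)}$ & $\sqrt{L_*}$ & $\sigma$ & Q, W, T\\
compressed, $p<2$ &
 $\big[N(\log N)^{\frac{3(2-p)}{3p-2}}\big]^{\frac1{2s+2-2/(3p-2)}}$ &
 $u^{-p}L_*^{1-p(s+1)}$ & $\sigma\sqrt{\log N}$ & B, W, T\\
sparse & $(N/\log N)^{1/(2s+2-2/p)}$ & $1$ & $\sigma\sqrt{\log N}$ & B, T
\end{tabular}
\end{center}

Substitution shows that the constraints in the last column are equalities up to
constants. For (T) in the compressed row, note that
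$k=L_*^{(2p-2)/(3p-2)+o(1)}$, and that this exponent lies in $(0,1/2)$.

The remaining constraints hold for large $N$. In the dense row, $u\le\sigma$. In
the intermediate rows, $\sigma=L_*^{-s-1+1/(2(p\vee2))}$, which implies both (B)
and (W). In the last two rows, $k\log N\le\sqrt{L_*}$, which is (Q). In the sparse
row, (W) reduces to $\log N\le L_*^{1-1/p}$.

In each row, $\mathcal R$ equals the corresponding rate $\varphi_N$. In the last
two rows this is conveniently computed from
$\mathcal R=L_*^{1-p(s+1)/r}u^{1-p/r}$. The constraints do not involve $r$, so the
second assertion of the lemma follows.

\emph{Upper bounds.} Constraints (B) and (Q), with $1\le k\le L$, give
\begin{align}
\mathcal R&\le L^{-s+(1/p-1/r)_+},\label{b1}\\
\mathcal R&\le\sigma L^{3/4}\qquad\text{if }r\le2.\label{b2}
\end{align}
Suppose that $p\ne2$ and $1/r=\vartheta/2+(1-\vartheta)/p$ with
$\vartheta\in[0,1]$. Taking geometric means of (B) with (Q) and with (W)
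eliminates $k$:
\begin{align}
\mathcal R&\le(\sigma L^{3/4})^\vartheta L^{-s(1-\vartheta)},\label{b3}\\
\mathcal R&\le(\sigma^{2/3}L^{1/2-s/3})^\vartheta L^{-s(1-\vartheta)}.\label{b4}
\end{align}
For $p>2$, the power of $L$ in \eqref{b3} has the sign of $r_0-r$. For $p<2$, the
power of $L$ in \eqref{b4} has the sign of $r-r_1$. Geometric means of (T) with
(B) and with (W) give
\begin{align}
\mathcal R&\le L^{1-p(s+1)/r}\{\sigma^2\log(e+L)\}^{(1-p/r)/2}
 &&\text{if }r\ge p,\label{b5}\\
\mathcal R&\le L^{1-r_2/r}\sigma^{4/(3r)}\{\sigma^2\log(e+L)\}^{(1-2/r)/2}
 &&\text{if }r\ge2.\label{b6}
\end{align}
In three of the zones we use these bounds as follows.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
zone & for $L\le L_*$ & for $L\ge L_*$\\\hline
dense & \eqref{b2} if $r\le2$, \eqref{b3} if $r>2$ &
 \eqref{b1} if $r\le p$, \eqref{b4} if $r>p$\\
compressed & \eqref{b4} if $r\le2$, \eqref{b6} if $r>2$ & \eqref{b5}\\
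sparse & \eqref{b5} & \eqref{b1}
\end{tabular}
\end{center}

Each bound is derived from constraints that are tight in the configuration of its
zone. It is therefore of order $\varphi_N$ at $L=L_*$. By the definition of the
zones, its power of $L$ is positive in the left column and negative in the right
column. Since $\log(e+L)\le C\log N\,\log(e+L/L_*)$, the required geometric decay
follows.

It remains to treat the intermediate zone, where $2<r<\infty$. Suppose that
$u\le\sigma(k_*/k)^{1/v}$ for some $k_*>0$ and $1\le v\le r$. Using this
inequality for $k\ge k_*$, and (T) for $k<k_*$, we get
\begin{equation}\label{b7}
\mathcal R\le C\sigma L^{1-1/r}k_*^{1/r}\sqrt{\log(e+\sqrt L/k_*)} .
\end{equation}
Constraint (Q) allows $v=2$ and $k_*=\sqrt L$. So
$\mathcal R\le C\sigma L^{1-1/(2r)}$, which is the required bound for $L\le L_*$.
For $L\ge L_*$, let $z=L/L_*$. There are three cases.
\begin{itemize}
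\item If $r\le p$, we use \eqref{b3}. It is tight at $L_*$, and its power of $L$
is negative.
\item If $2\le p<r$, constraint (B) allows $v=p$ and
$k_*=\sqrt{L_*}\,z^{1-p(s+1)}$. Then \eqref{b7} gives
$\mathcal R\le C\varphi_Nz^{1-p(s+1)/r}\sqrt{\log(e+z)}$.
\item If $p<2$, constraint (W) allows $v=2$ and $k_*=\sqrt{L_*}\,z^{-2s/3}$. Then
\eqref{b7} gives $\mathcal R\le C\varphi_Nz^{1-r_2/r}\sqrt{\log(e+z)}$.
\end{itemize}
In the last two cases the power of $z$ is negative as well. \qed

\subsubsection{Proof of Theorems~\ref{th:cont} and~\ref{th:disc}}\label{sec:conclusion}

The upper bounds were obtained in Section~\ref{sec:upper}.

\emph{Discrete case.} Take $L=\lfloor d/2\rfloor$ and
$\phi_k=(\mathbf e_{2k-1}-\mathbf e_{2k})/2$. Then
$\|a\|_v/2\le\|P_a-P_0\|_v\le\|a\|_v$ for all $v\ge1$, and $P_a\ge0$ when
$\|a\|_p\le R$. Theorem~\ref{th:lower} gives the lower bound
$c\,\Gamma(L,R,\sigma)$. Replacing $k$ by $\lceil k/3\rceil$ in \eqref{eq:Gamma}
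shows that $\Gamma(d,R,\sigma)\le C\,\Gamma(L,R,\sigma)$.

\emph{Continuous case.} Fix $L=2^j$, and let $\phi_k$ have density
$\sqrt L\,\psi_{jk}/C_\psi$. Suppose that
\begin{equation}\label{eq:inside}
\|a\|_p\le(R\wedge c_0)L^{-s-1+1/p},
\end{equation}
and let $g$ be the density of $\sum_ka_k\phi_k$. Since $s>1/p$, we have
$\|g\|_\infty\le L\|a\|_\infty\le c_0$. So $f_0+g$ is a density, and it belongs to
$\Bes$. By \eqref{eq:norms}, $\|g\|_r\ge C_\psi^{-2}L^{1-1/r}\|a\|_r$.
Theorem~\ref{th:lower} therefore gives, for every $r$,
\begin{equation}\label{eq:lowerprofile}
\rho_n^*(\Bes,r)\ge c\,\sup_j\rho(2^j).
\end{equation}
With Lemma~\ref{lem:opt}, this proves the lower bound. It also shows that the
exponent in each zone is $\kappa^*$. Finally, $\rho_n^*$ is nondecreasing in $r$,
$\kappa^*$ is continuous in $r$, and the omitted values are isolated points of
$(1,\infty)$. The last assertion of Theorem~\ref{th:cont} follows. \qed

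\subsection{Proof of Proposition~\ref{pr:hist}}

Let $q_*$ be the density of the noise in \eqref{eq:hist}, and let $q_h$ be the
density of $Z_i$ given $X_i\in I_h$. The ratio $q_h/q_*$ lies in
$[e^{-\alpha/2},e^{\alpha/2}]$ and depends only on coordinate $h$. Under $q_*$,
these ratios are independent and have mean one. Take $\phi_k$ as in the continuous
case of Section~\ref{sec:conclusion}, and put $y_h=\sum_ka_k\phi_k(I_h)$. Since
$\sum_hy_h=0$,
\[
a^\top\K_ia\le e^{\alpha/2}\int\Big(\sum_hy_h\Big(\frac{q_h}{q_*}-1\Big)\Big)^2q_*
\le\alpha^2\sum_hy_h^2 .
\]
Now $\sum_h|\phi_k(I_h)|\le1$. Also $\phi_k(I_h)=0$ unless the arc supporting
$\phi_k$ contains an endpoint of $I_h$, so $\sum_k|\phi_k(I_h)|\le2C_\psi$.
Schur's test gives $\K\preceq2C_\psi NI$.

Choose a power of two $L\asymp N^{1/(2s+2-1/p)}$. In Lemma~\ref{lem:second}, take
\[
S=\{1,\dots,L\},\quad \pi=L^{-1/2},\quad a=c\sigma\eta,\quad
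G=\K/(2C_\psi N),\quad \lambda=2C_\psi c^2 .
\]
For $c$ small, $\bar k\pi\varrho\le\lambda^2\le3\delta^2$. With probability tending
to one, $\eta$ has between $\sqrt L/2$ and $2\sqrt L$ nonzero coordinates. On this
event \eqref{eq:inside} holds for $c$ small, and
$\|g\|_r\ge c'\sigma L^{1-1/(2r)}\asymp N^{-\kappa(p,1/2)}$. This proves the first
assertion.

Let $p<2\le r<p(s+1)$. Then $\kappa(p,\omega)$ is increasing in $\omega$, and both
$p/(3p-2)$ and $1$ exceed $1/2$. Moreover $\kappa(p,1/2)$ is increasing in $p$, so
$\kappa(p,1/2)<\kappa(2,1/2)\le2s/(4s+3)$. Hence $\kappa(p,1/2)<\kappa^*$. \qed

\subsection{Adaptivity: proof of Theorem~\ref{th:adapt}}

Choose $C$ large and then $c$ small. At most $n$ individuals are used. By
Hoeffding's inequality and a union bound, the level is at most $\gamma$. The power
is at least $1-\beta$ as soon as one of the detection conditions holds, with noise
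level $\sigma'\asymp\sigma(\log N)^{3/2}$.

Suppose that none of them holds, and consider $a=a^{(j)}$ at a level $L=2^j\le N$.
Then $a_k^*\le C\sigma'\sqrt{h_k}$ for $k\le\sqrt L$. We also have
\[
\|a\|_2\le C\Big[\sigma'L^{1/4}\wedge
\big(\sigma'^2\|a\|_1\sqrt{\log N}\big)^{1/3}\Big].
\]
This is trivial if $\|a\|_1\le1/N$. Otherwise, one of the $\ell_1$-balls has radius
between $\|a\|_1$ and $2\|a\|_1$, and its Gaussian width is at most
$C\|a\|_1\sqrt{\log N}$. Since $\|a\|_1\le L^{1-1/p}\|a\|_p$,
Lemma~\ref{lem:norm} applies with $A=C(\log N)^{5/3}$. By \eqref{eq:sum}, and by
the Besov condition at the levels $2^j>N$,
\[
\|f-f_0\|_r\le C(\log N)^{8/3}\sup_j\rho(2^j)+CN^{-s+(1/p-1/r)_+}.
\]
The last term is at most a constant times the dense rate if $r\le p$, and the
sparse rate if $r>p$. Lemma~\ref{lem:opt} and \eqref{eq:lowerprofile} conclude the
proof. \qed

\subsection{Interaction: proof of Proposition~\ref{pr:inter}}

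\emph{Lower bound.} For any sequentially interactive channel, the Kullback--Leibler
divergence between the laws of $(Z_1,\dots,Z_n)$ under $P$ and under $P_0$ is at
most $4n(e^\alpha-1)^2\|P-P_0\|_{TV}^2$ \cite{DJW}. Apply this to
$P=P_0+c\sigma\phi_1$, at a level $L\asymp N^{1/(2s+2-2/p)}$. For $c$ small,
\eqref{eq:inside} holds and the divergence is as small as we wish. The
$\LL_r$-distance is of order $\sigma L^{1-1/r}\asymp N^{-\kappa(p,1)}$.

\emph{Upper bound.} At a given level, let each individual draw the letter $\pm k$
with probability $(\pm b_k(X_i))_+$, and the letter $0$ with the remaining
probability. The law of this letter is at $\ell_2$-distance at least
$\|a\|_2/\sqrt2$ from its null law. By \cite[Theorem 3]{BB}, for any null law on a
finite set, a sequentially interactive test detects $\ell_2$-distances of order
$\sigma$ with a prescribed constant error. Using majority votes, we thus detect
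$\|a^{(j)}\|_2\ge C\sigma\log N$ simultaneously at all levels $2^j\le N$.

For an undetected level, use $\|a\|_r\le(1+\log L)\max_kk^{1/r}a_k^*$, and write
$k=L^{1-\omega}$ with $\omega\in[0,1]$. Up to logarithmic factors, the
contribution of the level to \eqref{eq:sum} is at most
\[
\max_\omega\big(\sigma L^{x(\omega)}\wedge L^{-y(\omega)}\big)
\le\max_\omega\sigma^{y(\omega)/(x(\omega)+y(\omega))},
\]
where $x(\omega)=(1+\omega)/2-\omega/r\ge0$ and $y(\omega)=s-\omega(1/p-1/r)>0$.
The exponent is a ratio of affine functions, so it is smallest at $\omega=0$ or
$\omega=1$. These values give $N^{-s/(2s+1)}$ and $N^{-\kappa(p,1)}$. The levels
$2^j>N$ contribute $CN^{-s+(1/p-1/r)_+}$, which is smaller.

If $r<p(s+1)$, both $s/(2s+1)$ and $\kappa(p,1)$ exceed $\kappa^*$. If
$r\ge p(s+1)$, then $\kappa^*=\kappa(p,1)$. \qed

\end{document}
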